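# Nonregularity in spatial treatment regimes: a lattice threshold and a treatment-graph dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are allocated across many interfering locations, the value of the best allocation is a nonsmooth functional, and so is the effect of any earlier treatment. We study this value in a Gaussian model with binary treatments, location-specific main effects, and pairwise interactions along a graph. Each coefficient is estimated independently with standard error $n^{-1/2}$. On a sparse graph with $S$ locations, $Q$-learning estimates the optimal value per location with standard deviation $O((nS)^{-1/2})$, but its worst-case bias is of order $n^{-1/2}$. We ask when any estimator has worst-case error $o(n^{-1/2})$.

On the $d$-dimensional lattice, $d\ge2$, with uniformly bounded coefficients, none does if $\log S\le n^{d/2-\epsilon}$, and one does if $\log S/n^{d/2}\to\infty$. Below this threshold, uniformly valid confidence intervals must in the worst case be of order $\sqrt S$ standard errors long. On graphs of bounded treewidth, $S\to\infty$ suffices, with no margin condition and no bound on the coefficients. That result is qualitative and its estimator is not explicit. With unrestricted coefficients, bounded treewidth is also necessary among minor-closed families of graphs.

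## 1 Introduction

An estimated dynamic treatment regime is of limited use without a measure of its uncertainty. Such measures are hard to obtain because the effect of an early treatment involves a maximum over later treatments. Near a tie this maximum has no regular or locally asymptotically unbiased estimator (Robins, 2004; Hirano and Porter, 2012).

Laber, Lizotte, Qian, Pelham and Murphy (2014) computed the resulting $n^{-1/2}$ bias of $Q$-learning and showed that shrinkage can make it arbitrarily worse. Their adaptive confidence interval (ACI) bounds the nonsmooth term instead of correcting it. They closed by proposing spatial decision processes as an open area. There a treatment is chosen at each of $S$ locations and affects its neighbors, as in wildlife management or epidemic control (Laber et al., 2018).

In the spatial setting the bias becomes the main source of error. Averaging over locations divides the standard deviation by $\sqrt S$ and leaves the order of the worst-case bias unchanged. An interval that bounds the bias is then of order $\sqrt S$ standard errors long. The impossibility theorems above concern a fixed dimension and do not say whether this price must be paid. Without interference it can be reduced, because a correction with small bias and large variance can be applied at each location and then averaged (Cai and Low, 2011).

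We say that the bias can be *removed* if some estimator has worst-case root mean squared error $o(n^{-1/2})$. For the Gaussian pairwise model of Section 2 we prove two results.

1. On a lattice of dimension $d\ge2$ with bounded coefficients, the threshold for removing the bias is $\log S=n^{d/2+o(1)}$. In the plane, no method improves on the rate of $Q$-learning until the number of locations is nearly exponential in the number of replications. The lower bound also holds for adaptive designs.
2. With unrestricted coefficients, the bias can be removed uniformly over a minor-closed family of graphs if and only if the family has bounded treewidth. A version for arbitrary families holds when some coefficients may be known.

The obstruction is a lack of information, so it persists with unlimited computation.

Section 2 gives the model and reviews related work. Section 3 states the two results. Section 4 treats confidence intervals and the choice of a first stage treatment. Section 5 lists limitations and open problems. Proofs are in the Appendix.

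## 2 Review of methods for spatial treatment regimes

Let $G=(V,E)$ be a graph on $S$ locations, and let $a\in\{-1,1\}^V$ be an allocation of treatments. The mean total outcome and the optimal value per location are
$$
Q(a;\beta)\triangleq\sum_{v\in V}\beta_va_v+\sum_{uv\in E}\beta_{uv}a_ua_v,
\qquad
\theta(\beta)\triangleq\frac1S\max_aQ(a;\beta).
\tag{1}
$$
A vertex may also be a location-time pair, with edges representing carryover. We assume:

* **(A1)** We observe $\hat\beta=\beta+Z/\sqrt n$, where $Z$ is a standard normal vector.
* **(A2)** $\|\beta\|_\infty\le B$ for a known $B\in(0,\infty]$.

To see where (A1) comes from, orient the edges. Suppose that each of $n$ replications applies an allocation $A$ and records
$$
Y_v=\beta_vA_v+\sum_{u\to v}\beta_{uv}A_uA_v+\varepsilon_v,\qquad v\in V,
\tag{2}
$$
with independent standard normal errors. If the regressors at each location are orthogonal across replications, the least squares estimator is sufficient and satisfies (A1) exactly.

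Model (1) is the last stage of a two stage regime. Suppose an initial region-wide treatment $a_1\in\{0,1\}$ determines the coefficients $\beta^{(a_1)}$, and (A1) holds independently in each arm. Omitting intercepts, which are regular, the first stage treatment effect is
$$
\tau\triangleq\theta(\beta^{(1)})-\theta(\beta^{(0)}).
$$

For a random variable write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Define the normalized minimax error
$$
R(G,M)\triangleq\sqrt n\,\inf_{\tilde\theta}\ \sup_{\|\beta\|_\infty\le B}\|\tilde\theta-\theta(\beta)\|_2,\qquad M\triangleq B\sqrt n .
$$
By homogeneity it depends on $n$ and $B$ only through $M$.

### 2.1 $Q$-learning

The $Q$-learning estimator is $\hat\theta=\theta(\hat\beta)$. The following facts are standard.

**Proposition 2.1.** *Assume (A1) and let $p=S+|E|$. Then*
$$
0\le\sqrt n\,\{\mathbb E\hat\theta-\theta(\beta)\}\le\mathbb E\theta(Z),
\qquad
\operatorname{Var}\hat\theta\le\frac{p}{nS^2}.
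$$
*The upper bound on the bias is attained at $\beta=0$, and $\sqrt{2/\pi}\le\mathbb E\theta(Z)\le\sqrt{2(\log2)\,p/S}$.*

Thus $R(G,M)$ is bounded when $|E|=O(S)$. The question is whether it tends to zero.

### 2.2 Related work

With no edges, $\theta(\beta)=S^{-1}\sum_v|\beta_v|$. Cai and Low (2011), building on Lepski, Nemirovski and Spokoiny (1999), showed that then $R(G,\infty)\asymp(\log S)^{-1/2}$. This is the closest earlier result that we know.

Luedtke and van der Laan (2016) and Whitehouse et al. (2026) give intervals for optimal values that allow ties, for independent subjects from a fixed distribution. Gupta, Huang and Rusmevichientong (2021) debias the performance of a data-driven decision in large, weakly coupled problems. Their target is the value of the chosen decision, whereas ours is the value of the best one. Yang and Yuan (2026) show that the minimax regret of a linear decision problem is of the order of its Gaussian width. For (1) that regret is of order $n^{-1/2}$ on every sparse graph when $B=\infty$, so regret does not separate trees from lattices.

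Lattices and bounded-degree trees can both be cut into small pieces by deleting few edges. This property makes many testing and estimation problems local (Newman and Sohler, 2013; El Alaoui and Montanari, 2019), but it is not sufficient here. The relevant property is treewidth, which is familiar as a boundary of *computational* tractability (Chandrasekaran, Srebro and Harsha, 2008). Our positive result is related in spirit to the testing of bounded-width branching programs and read-once formulas (Newman, 2002; Fischer, Goldhirsh and Lachish, 2012). In that work a few coordinates are read exactly, whereas here all are read with noise.

## 3 Asymptotic bias

### 3.1 Lattices

Let $\Lambda$ be the box $\{1,\dots,L\}^d$ with nearest neighbor edges, where $L\ge2$ and $S=L^d$.

**Theorem 3.1.** *Assume (A1)-(A2) and fix $d\ge2$. There are constants $c,C>0$, depending only on $d$, such that:*

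1. *For each $\epsilon\in(0,1)$ there is $M_0=M_0(d,\epsilon)$ such that $R(\Lambda,M)\ge c$ whenever $M\ge M_0$ and $\log S\le M^{d-\epsilon}$. In particular, $R(\Lambda,\infty)\ge c$ for every $S$.*
2. *For all $M\ge1$,*
$$
R(\Lambda,M)\le C\min\Big\{1,\ \big(M^d/\log S\big)^{1/(d+2)}\Big\}.
$$

*Part 1 also holds for the data (2) under any design, including designs that choose each allocation from earlier outcomes.*

For fixed $B$ and large $n$, the minimax error is therefore of order $n^{-1/2}$ when $\log S\le n^{d/2-\epsilon}$. It is $o(n^{-1/2})$ when $\log S/n^{d/2}\to\infty$.

A toy example shows the mechanism behind part 1. Suppose strong interactions force the treatments at $k$ locations to satisfy $a_1\cdots a_k=1$. Let the main effects be $\mu y_i/\sqrt n$, with $y_i=\pm1$ and $\mu$ small. The best allocation earns $k\mu/\sqrt n$ if $y_1\cdots y_k=1$, and $(k-2)\mu/\sqrt n$ otherwise. If $y$ is uniform given its product, the data carry exponentially little information about that product.

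This example falls short. Hiding the product across $S/k$ such groups requires $k$ of order $\log S$, and then the gap per location vanishes. The proof replaces the parity constraint by a hierarchy of secret sharing schemes. The hierarchy hides almost as well and keeps a gap proportional to the number of locations. We show that nearest neighbor interactions can enforce all of it within a constant multiple of the volume.

### 3.2 General graphs

A *tree decomposition* of $G$ is a tree whose nodes carry sets of locations, called bags. Every location and every edge must lie in some bag, and the bags containing a given location must form a subtree. The *treewidth* is the least possible value of the largest bag size minus one. Chains, river networks and strips of fixed width have bounded treewidth. A *minor* of $G$ is obtained by deleting vertices and edges and contracting edges.

To cover arbitrary families we allow some coefficients to be known. For a set $F\subseteq V\cup E$ of unknown coefficients, define
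$$
R^*(G,F)\triangleq\frac{\sqrt n}{|F|}\ \sup_{\beta_{F^c}}\ \inf_T\ \sup_{\beta_F}\ \big\|T-\max_aQ(a;\beta)\big\|_2 ,
$$
where the suprema are unrestricted. This quantity does not depend on $n$.

**Theorem 3.2.** *Assume (A1), and let $\mathcal G$ be any family of finite graphs. The following are equivalent.*

1. *The graphs in $\mathcal G$ have bounded treewidth.*
2. *$R^*(G,F)\to0$ as $|F|\to\infty$, uniformly over $G\in\mathcal G$ and $F$.*

*If $\mathcal G$ is closed under taking minors, both are equivalent to:*

3. *$R(G,\infty)\to0$ as $S\to\infty$, uniformly over $G\in\mathcal G$.*

Sufficiency does not follow by cutting the graph into pieces. A single strong interaction can transmit a decision over any distance, so the cut edges cannot be ignored. Nor can one maximize debiased estimates over all treatments on the cut, because their large variance recreates the bias. The proof shows that a much shorter list of treatments on the cut suffices.

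## 4 Confidence intervals

The ACI bounds the nonsmooth part of the estimation error by taking extrema over the local parameter. In model (1), without the pretest, these extrema are
$$
\sup_\gamma\{\theta(Z+\gamma)-\theta(\gamma)\}=\theta(Z),
\qquad
\inf_\gamma\{\theta(Z+\gamma)-\theta(\gamma)\}=-\theta(-Z),
$$
by subadditivity of $\theta$. Let $u$ be the $1-\alpha/2$ quantile of $\theta(Z)$. Then $\hat\theta\pm u/\sqrt n$ covers $\theta(\beta)$ with probability at least $1-\alpha$ for every $\beta$. For fixed $\alpha$, Proposition 2.1 shows that its length is $O(n^{-1/2})$ on sparse graphs. On lattices below the threshold, this conservative interval has the best possible order.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, part 1, there is $c=c(d)>0$ such that:*

1. *If an interval covers $\theta(\beta)$ with probability at least $1-\alpha$ for all $\beta$ satisfying (A2), then for some such $\beta$ its length is at least $c/\sqrt n$ with probability at least $1-2\alpha-1/S$.*
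2. *For every rule that selects a first stage treatment, there are $\beta^{(0)},\beta^{(1)}$ satisfying (A2), with $|\tau|\ge c/\sqrt n$, at which the rule selects the worse treatment with probability at least $1/2-1/S$.*

The effect in part 2 is of order $\sqrt S$ standard errors, yet its sign cannot be determined appreciably better than by a coin toss.

Conversely, on any graph, Markov's inequality gives a uniformly valid interval of length $4R(G,M)/\sqrt{\alpha n}$. This is $o(n^{-1/2})$ above the lattice threshold and on growing graphs of bounded treewidth. Differencing two such intervals, each of level $1-\alpha/2$, gives the same conclusion for $\tau$.

## 5 Summary and open problems

Whether spatial replication can overcome nonregularity depends on the interference graph. Under (A1) it can when the treewidth is bounded. On a planar lattice with bounded effects it cannot until $\log S$ is about $n$. Shorter uniformly valid intervals there require further assumptions, such as shared coefficients or a margin condition, or a different target.

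These are worst-case results. The least favorable interactions are highly structured, and we have not optimized the constants. The threshold is located only up to a factor $n^{o(1)}$ in $\log S$. The estimator in Theorem 3.2 comes from a minimax argument, and our bound on the required number of locations is a tower of exponentials. Theorem 3.2 therefore establishes possibility and does not supply a practical method.

It is open whether an explicit estimator attains a negative power of $\log S$ on graphs of bounded treewidth. We also do not know whether the lattice lower bound persists when all interactions are nonnegative.

## A Appendix: Proofs

We rescale so that $\hat\beta=\beta+Z$ and $\|\beta\|_\infty\le M$. Notation introduced in a subsection is local to it.

### A.1 Proof of Proposition 2.1

The function $\theta$ is convex and subadditive, with $\theta(0)=0$. This gives the bias bounds and the equality at zero. It is $(\sqrt p/S)$-Lipschitz, so the Gaussian Poincaré inequality bounds the variance. Choosing $a_v=\operatorname{sign}Z_v$ gives $\mathbb E\theta(Z)\ge\sqrt{2/\pi}$. Finally, $S\theta(Z)$ is a maximum of $2^S$ centered normal variables of variance $p$, so its mean is at most $\sqrt{2pS\log2}$. ∎

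### A.2 Lower bounds on the lattice

In this subsection constants depend only on $d$, except for $M_0$. Theorem 3.1, part 1, and Theorem 4.1 follow from one construction.

**Proposition A.1.** *Under the conditions of Theorem 3.1, part 1, there are finitely supported priors $\Pi_0,\Pi_1$ on $\{\|\beta\|_\infty\le M\}$, a number $\theta_0$ and a constant $c_0=c_0(d)>0$ such that:*

1. *$\theta(\beta)=\theta_0$ under $\Pi_0$, and $\theta(\beta)\le\theta_0-c_0$ under $\Pi_1$;*
2. *the two marginal laws of $\hat\beta$ are within $1/S$ in total variation;*
3. *the interactions $\beta_{uv}$ are nonrandom and the same under both priors.*

The construction uses polynomial secret sharing (Shamir, 1979), concatenation (Forney, 1966) and the reduction of noise to erasures (Duc, Dziembowski and Faust, 2014). Encoding constraints by planar interactions goes back to Barahona (1982). Hierarchical constructions and linear-area layouts appear in Gács (1986) and Leiserson (1980). We identify a bit $x$ with the sign $1-2x$.

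#### A.2.1 A hierarchical code

Set $m_j=j+d$ for $j\ge0$ and $N_0=D_0=1$. For $j\ge1$ set
$$
k_j=2^{m_{j-1}},\qquad t_j=\lceil2^j/j^2\rceil,\qquad N_j=\prod_{i\le j}k_i,\qquad D_j=\prod_{i\le j}t_i .
$$
Then $t_j+1<k_j$, and as $j\to\infty$,
$$
\log_2N_j=\tfrac12j^2+O(j),\qquad\log_2D_j=\tfrac12j^2+O(j\log j).
\tag{3}
$$
Since $\sum_j(t_j+1)/k_j<\infty$, the products $\delta_j=\prod_{1\le i\le j}\{1-(t_i+1)/k_i\}$ decrease to some $\delta>0$.

A *level $j$ symbol* is a string of $m_j$ bits. Identify level $j-1$ symbols, linearly over $\mathbb F_2$, with the field $\mathbb F$ of order $k_j$. Since $m_j\le2m_{j-1}$, there is an $\mathbb F_2$-linear surjection $\sigma_j:\mathbb F^2\to\mathbb F_2^{m_j}$.

A *codeword* is the list of all $k_j$ values of a polynomial $\sum_{i=0}^{t_j+1}f_ix^i$ over $\mathbb F$. Its *secret* is the level $j$ symbol $\sigma_j(f_{t_j},f_{t_j+1})$. We use two facts.

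* **(C1)** Codewords with different secrets differ in at least $k_j-t_j-1$ places. This is the bound on the number of roots of a polynomial.
* **(C2)** In a uniformly random codeword with a given secret, any $t_j$ entries are independent and uniform. This follows by interpolation, because $f_0,\dots,f_{t_j-1}$ are uniform given the other coefficients.

A level 0 symbol is its own encoding. To encode a level $j$ symbol $s$, draw a uniform codeword with secret $s$ and encode its entries independently. The result is a vector $y$ of $dN_j$ signs. Let $P_{j,s}$ be the law of $\mu y+Z$, with $Z$ standard normal and independent of $y$.

**Lemma A.2.** *There is a constant $\mu\in(0,1/2]$ such that $\operatorname{TV}(P_{j,s},P_{j,s'})\le e^{-D_j}$ for all $j,s,s'$.*

*Proof.* Let $1-\eta_j$ be the mass of the largest measure lying below every $P_{j,s}$. Then $P_{j,s}=(1-\eta_j)P_j^*+\eta_jP'_{j,s}$ for probability measures $P_j^*$ and $P'_{j,s}$. Since $\operatorname{TV}\{N(\mu,1),N(-\mu,1)\}\le\mu$, we have $\eta_0\le d\mu$.

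We may sample from $P_{j,s}$ as follows. Draw the codeword, and flag each entry independently with probability $\eta_{j-1}$. For a flagged entry $x$ draw from $P'_{j-1,x}$, and for an unflagged entry draw from $P^*_{j-1}$. Given a flagged set of size at most $t_j$, the law of the result does not depend on $s$, by (C2). Hence $\eta_j\le(k_j\eta_{j-1})^{t_j}$. Iterating,
$$
\frac{\log(1/\eta_j)}{D_j}\ge\log\frac1{d\mu}-\sum_{i\ge1}\frac{\log k_i}{D_{i-1}} .
$$
The series converges by (3). Choose $\mu$ so that the right side is at least one. ∎

#### A.2.2 Enforcing linear constraints

A *penalty* is a nonnegative quadratic polynomial in bits with integer coefficients. It *enforces* a relation among some of the bits if that relation is the projection of its zero set. A violated penalty is at least one.

**Lemma A.3.** *There is an odd integer $\kappa\ge3$ such that, for each $h\in\{0,1\}$, a nearest neighbor penalty on the $\kappa\times\kappa$ grid enforces*
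$$
x_{\rm bottom}=x_{\rm top},\qquad x_{\rm left}=x_{\rm right}+h\,x_{\rm top}\pmod2 .
$$
*These four bits, called ports, are at the midpoints of the sides.*

*Proof.* The penalty $(x-x')^2$ is a wire. The penalty $(x+y+z-2u)^2$, with an auxiliary bit $u$, enforces $z=x\oplus y$. Its interaction graph is the triangle $xyz$ with $u$ inside.

Two wires can cross using the gates $z=x\oplus y$, $x'=z\oplus y$ and $y'=z\oplus x$. These have a planar drawing with terminals in the cyclic order $x,y,x',y'$ (McColl, 1981). The required relation therefore has a penalty whose interaction graph is drawn without crossings in a square, with the ports in position.

On a fine enough grid, this drawing represents the bits by disjoint connected sets, with adjacent sets for interacting bits. Choose a root in each set, using the midpoint of the side for a port. Put each linear term on a root and each product term on a grid edge joining the two sets. Add a large integer multiple of $(x-x')^2$ on every grid edge inside a set. The result is at least the original penalty evaluated at the roots, with equality when each set is constant. ∎

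Arrange such tiles in an $r\times r$ array. Wire adjacent ports together and force the rightmost ports to zero. The left port of each row then equals a prescribed $\mathbb F_2$-linear form in the $r$ top ports.

Take $r=r_j\triangleq k_jm_{j-1}$, the number of bits in a level $j$ codeword. The codewords form a subspace of codimension at most $r_j-m_j$, and the secret is linear on it. Let the bottom $m_j$ rows compute the secret. Let the other rows compute forms whose common kernel is the code, and force their left ports to zero. We call this array the *level $j$ circuit*. Its coefficients are bounded by a constant. It enforces that the top ports form a codeword and that the $m_j$ *outputs* equal its secret.

#### A.2.3 Layout

A *cell* is a box of lattice sites. For now each cell carries one bit, and two cells may interact only if they abut along an entire face of each. We build boxes called *modules*, each containing disjoint cells.

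Write $e_i$ for the coordinate axes, with indices modulo $d$, and let $b_h=\kappa(h-1)+(\kappa+1)/2$. We will define widths $w_i$, with $w_i=1$ for $i\le0$. In a level $j$ module, the *bands* along $e_i$, for $j-d<i\le j$, are consecutive intervals of width $w_i$ counted from the lower corner. The module has $m_j$ output cells. Output $h$ occupies band $b_h$ along $e_j$ and the first band along every other axis. In particular, the outputs touch the lower face normal to $e_{j+1}$.

The level 0 module is a cube of side $2\kappa d$. Its only cells are its $d$ outputs. These are single sites, which we call *visible*.

To build level $j$, place $k_j$ translates of the level $j-1$ module side by side along $e_{j+1}$. The outputs of these children all touch the lower face normal to $e_j$. Let $\ell_j$ be the side of a child along $e_j$, and set
$$
w_j=\lceil\ell_j/(2^jr_j)\rceil .
$$
Attach beneath that face a slab consisting of $\kappa r_j+1$ bands of width $w_j$.

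Along the other axes, divide the slab by the children's bands. Along $e_{j+1}$ use only the first $\kappa m_{j-1}$ bands under each child, and extend the last of them to the end of that child. These bands fit. Indeed, let $i=j+1-d$. If $i\ge1$, the child contains a slab of thickness at least $\kappa r_iw_i$ along this axis, and $r_i\ge2j\ge m_{j-1}$. If $i\le0$, then $w_i=1$ and $m_{j-1}\le2d$.

Place the level $j$ circuit in the lowest $\kappa r_j$ layers of the slab. It lies in the plane of $e_{j+1}$ and $e_j$, in the first band of every remaining axis, with its left side at the lower end of $e_{j+1}$. Its outputs are then in the required positions.

The top layer of the slab wires the children's outputs to the top ports.

* If $d=2$, then $e_{j-1}=e_{j+1}$, and each output is already above its port.
* If $d\ge3$, use band numbers along $(e_{j-1},e_{j+1})$ under each child, and route output $h$ along $(b_h,1)\to(b_h,b_h)\to(1,b_h)$. These paths are disjoint.

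**Lemma A.4.** *A level $j$ module has volume at most $C_1N_j$ for a constant $C_1$. Its sides and the width $w_j$ are all $2^{j^2/(2d)+O(j)}$.*

*Proof.* Step $j$ multiplies the side along $e_{j+1}$ by $k_j$. Each axis receives such a factor once in every $d$ steps, so all sides are at least $2^{j^2/(2d)-O(j)}$. Step $j$ also multiplies the side along $e_j$ by at most $1+2\kappa(2^{-j}+r_j/\ell_j)$. Since $r_j=2^{O(j)}$, these extra factors have a finite product. The claims follow. ∎

Let $H_0=0$. Let $H_j$ be the sum of the children's copies of $H_{j-1}$, plus $N_j$ times the penalties of the level $j$ circuit and wires. For a configuration $z$ of cell bits, let $\operatorname{dist}(z,y)$ be the number of visible sites at which $z$ and $y$ differ.

**Lemma A.5.** *Let $y$ be an encoding of the level $j$ symbol $s$. Some configuration with output $s$ has $H_j(z)=\operatorname{dist}(z,y)=0$. Every configuration with any other output has*
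$$
H_j(z)+\operatorname{dist}(z,y)\ge\delta_jN_j .
$$

*Proof.* For the first claim, give each circuit the codeword used in the encoding. The second is clear for $j=0$. For $j\ge1$, a violated level $j$ penalty costs at least $N_j$. If none is violated, the children's outputs form a codeword whose secret is not $s$. By (C1), at least $k_j-t_j-1$ children then have an output different from the symbol that $y$ encodes there. By induction, each contributes at least $\delta_{j-1}N_{j-1}$. ∎

The next lemma passes from cells to sites and spreads the large coefficients over many edges.

**Lemma A.6.** *Let $H(z)=h_0+\sum_Uh_Uz_U+\sum_{UU'}h_{UU'}z_Uz_{U'}$ be a function of cell signs, with interactions only across entire faces. Suppose that each coefficient involving a cell $U$ has magnitude at most $M'w(U)^{d-1}$, where $w(U)$ is the shortest side of $U$. Then there are random sites $v_U\in U$ and a function $\bar H(a)=\text{constant}+Q(a;\gamma)$, with $\|\gamma\|_\infty\le M'$, such that*
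$$
\bar H(a)\ge\mathbb E\,H\big((a_{v_U})_U\big).
$$
*Equality holds when $a$ is constant on each cell, and $\bar H$ involves only sites in the cells.*

*Proof.* Draw $\omega$ uniformly from $[0,1)^d$. Let $v_U$ have offset $\lfloor\omega_i\,\mathrm{side}_i(U)\rfloor$ from the lower corner of $U$ along axis $i$. For interacting cells, $v_U$ and $v_{U'}$ are joined by a straight lattice segment. Let $uu'$ be the edge of this segment that crosses the common face.

Replace $h_Uz_U$ by $h_Ua_{v_U}$, and replace $h_{UU'}z_Uz_{U'}$ by
$$
h_{UU'}a_ua_{u'}+|h_{UU'}|\sum_{ss'}(1-a_sa_{s'}),
$$
where the sum is over the other edges of the segment. If the sum vanishes, this expression equals $h_{UU'}a_{v_U}a_{v_{U'}}$. Otherwise it is at least $|h_{UU'}|$. Averaging over $\omega$ defines $\bar H$ and gives the inequality and the case of equality.

For each $\omega$, a lattice edge meeting $U$ lies on at most one segment. It lies on one with probability at most $w(U)^{-(d-1)}$. A given site equals $v_U$ with at most that probability. This bounds the coefficients. ∎

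#### A.2.4 Completion of the proofs

*Proof of Proposition A.1.* Let $J$ be the least level with $D_J\ge2\log S$. By (3), $2^{J^2/2}=(\log S)^{1+o(1)}$ as $S\to\infty$. Let $H$ be $H_J$ plus $N_J$ times the number of nonzero output bits.

The level $j$ terms of $H$ have coefficients $O(N_j)$ and involve cells whose sides are at least $2^{j^2/(2d)-O(j)}$. Lemma A.6 therefore gives a function $\bar H\ge0$ with coefficients at most
$$
M'=2^{J^2/(2d)+O(J)}=(\log S)^{1/d+o(1)} .
$$
For $S$ large in terms of $d$ and $\epsilon$, we have $M'+\mu\le(\log S)^{1/(d-\epsilon)}\le M$. For the remaining values of $S$, choose $M_0$ to ensure $M'+\mu\le M$.

The sides of a level $J$ module are also $(\log S)^{1/d+o(1)}$. Hence there is $S_1=S_1(d)$ such that the module fits in $\Lambda$ when $S\ge S_1$. In that case we can pack $\nu$ disjoint copies, with $S/(2^dC_1N_J)\le\nu\le S$. Give each copy the objective
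$$
-\bar H(a)+\mu\sum_{v\text{ visible}}y_va_v=\mu dN_J-\bar H(a)-2\mu\operatorname{dist}(a,y),
\tag{4}
$$
and set all other coefficients to zero. Apart from a constant that does not depend on the vectors $y$, the total has the form (1).

Under $\Pi_0$ let the vectors $y$ be independent encodings of the zero symbol. Under $\Pi_1$ let them be independent encodings of a fixed nonzero symbol. Property 3 is immediate. Lemma A.2 gives total variation at most $\nu e^{-D_J}\le1/S$, which is property 2.

Under $\Pi_0$, Lemmas A.5 and A.6 show that the maximum of (4) is $\mu dN_J$. Under $\Pi_1$, every cell configuration satisfies $H(z)+\operatorname{dist}(z,y)\ge\delta N_J$. Indeed, a nonzero output costs $N_J$, and Lemma A.5 covers the zero output. Visible cells are single sites, so Lemma A.6 gives $\bar H(a)+\operatorname{dist}(a,y)\ge\delta N_J$ for every allocation $a$. As $2\mu\le1$, the maximum of (4) is at most $\mu dN_J-2\mu\delta N_J$. The gap in $\theta$ is therefore at least $2\mu\delta/(2^dC_1)$.

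If $S<S_1$, let $\Pi_1$ be the point mass at zero, and let $\Pi_0$ set a single main effect to $1/S$. The gap is then at least $S_1^{-2}$. ∎

*Proof of Theorem 3.1, part 1.* Comparing an estimator with $\theta_0-c_0/2$ gives a test between the two priors. Under one of them, the estimator errs by at least $c_0/2$ with probability at least $(1-1/S)/2\ge1/4$. Thus $R(\Lambda,M)\ge c_0/4$.

Now consider (2) with an adaptive design. By property 3 the interactions are known. The variables $A_v(Y_v-\sum_{u\to v}\beta_{uv}A_uA_v)$ equal $\beta_v+A_v\varepsilon_v$. Given $\beta$, they are independent $N(\beta_v,1)$ variables whatever the design. The entire trial can be regenerated from them and independent randomization. Their averages over replications are sufficient and have the law in (A1), so property 2 continues to hold. ∎

*Proof of Theorem 4.1.* Under $\Pi_1$ the interval meets $(-\infty,\theta_0-c_0]$ with probability at least $1-\alpha$. Under $\Pi_0$ it therefore does so with probability at least $1-\alpha-1/S$. It also contains $\theta_0$ with probability at least $1-\alpha$ under $\Pi_0$. This proves part 1.

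For part 2, give the two arms the prior $\Pi_0\times\Pi_1$ or $\Pi_1\times\Pi_0$. These force $\tau\le-c_0$ and $\tau\ge c_0$ respectively, and the laws of the data are within $2/S$ in total variation. ∎

### A.3 Upper bound on the lattice

Call $g:\mathbb R^p\to\mathbb R$ *$k$-separable* if it is a sum of functions of disjoint groups of at most $k$ coordinates, each 1-Lipschitz for the $\ell_1$ norm. The next lemma uses a deconvoluting kernel (Stefanski and Carroll, 1990).

**Lemma A.7.** *There is a universal $C_0\ge1$ with the following property. Let $X\sim N(\beta,\sigma^2I_p)$ with known $\sigma^2\le2$, let $\mathcal L$ be a nonempty finite set of $k$-separable functions, and let $0<\eta\le1$. Some estimator $T$ satisfies, for every $\beta$,*
$$
\Big\|T-\max_{g\in\mathcal L}g(\beta)\Big\|_2\le C_0\eta p+e^{C_0k/\eta^2}\sqrt{p\log(2|\mathcal L|)} .
$$

*Proof.* Fix an even Schwartz probability density $\psi$ whose Fourier transform is supported in $[-1,1]$. Define $K$ by $\hat K(t)=\hat\psi(\eta t)e^{\sigma^2t^2/2}$. Then $K$ is a Schwartz function, and its convolution with the $N(0,\sigma^2)$ density is $\psi_\eta=\eta^{-1}\psi(\cdot/\eta)$. By Cauchy–Schwarz and Plancherel,
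$$
\int|K|\le C\big(\|\hat K\|_{L^2}+\|\hat K'\|_{L^2}\big)\le e^{C'/\eta^2}.
$$

Form $\tilde g$ by convolving each summand of $g$ with $K$ in each of that summand's coordinates. Then $\mathbb E\tilde g(X)=(g*\psi_\eta^{\otimes p})(\beta)$, which is within $C\eta p$ of $g(\beta)$.

The function $\tilde g$ is $e^{C'k/\eta^2}$-Lipschitz in each coordinate, and hence $\sqrt p\,e^{C'k/\eta^2}$-Lipschitz in the Euclidean norm. Gaussian concentration and a union bound give
$$
\Big\|\max_{g\in\mathcal L}|\tilde g(X)-\mathbb E\tilde g(X)|\Big\|_2\le Ce^{C'k/\eta^2}\sqrt{p\log(2|\mathcal L|)} .
$$
Take $T=\max_g\tilde g(X)$. ∎

*Proof of Theorem 3.1, part 2.* Proposition 2.1 gives $R(\Lambda,M)\le C$. Put $\eta=C_2(M^d/\log S)^{1/(d+2)}$ for a large constant $C_2=C_2(d)$. We may assume $\eta\le1$.

Cut $\Lambda$ into boxes of side at most $\ell=\lceil M/\eta\rceil\le2M/\eta$ by deleting at most $dS/\ell$ edges. This changes $\max_aQ$ by at most $d\eta S$. The new maximum is $k$-separable with $k=(d+1)\ell^d$. For $C_2$ large, $C_0k/\eta^2\le\frac14\log S$. Lemma A.7, applied to this single function, gives $R(\Lambda,M)\le C(\eta+S^{-1/4})$. Since $M\ge1$, we have $S^{-1/4}=O(\eta)$. ∎

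### A.4 Proof of Theorem 3.2

The key step is that two copies of a process with few states are likely to meet, after conditioning on a suitable initial segment. No Markov or mixing assumption is needed. Conditioning in order to remove long-range dependence is also the idea of the pinning lemma (Montanari, 2008).

**Lemma A.8.** *For each integer $r\ge1$ and each $\epsilon\in(0,1)$ there is an integer $m$ with the following property. Let $X=(X_1,\dots,X_m)$ take values in $\{1,\dots,r\}^m$ and be adapted to a filtration $(\mathcal F_j)$. For some $i<m$, a conditionally independent copy $X'$ of $X$ given $\mathcal F_i$ satisfies*
$$
\mathbb P(X_j\ne X_j'\text{ for all }i<j\le m)\le\epsilon .
$$

*Proof.* For $i<j$, let $\pi(i,j)$ be the probability that $X$ and such a copy given $\mathcal F_i$ disagree throughout $(i,j]$. Put $N=\lceil2r/\epsilon\rceil$ and $\gamma=\epsilon/N$. Color the pair $(i,j)$ by $\lfloor\pi(i,j)/\gamma\rfloor$. By Ramsey's theorem, if $m$ is large in terms of $r$ and $\epsilon$, there are indices $i_1<\dots<i_{N+1}$ whose pairs all have one color. Write $e=i_{N+1}$.

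For $s\le N$, draw $X^{(s)}$ from the law of $X$ given $\mathcal F_{i_s}$, using independent randomization for each $s$. Let $E_s$ be the event that $X^{(s)}$ and $X$ disagree throughout $(i_s,i_{s+1}]$.

Let $s<s'\le N$. Conditioning on $\mathcal F_{i_{s'}}$ shows that $(X^{(s)},X^{(s')})$ has the same law as $(X^{(s)},X)$. Also, $X^{(s')}$ agrees with $X$ up to time $i_{s'}\ge i_{s+1}$. Consequently
$$
\mathbb P\big(E_s,\ X^{(s)}_e=X^{(s')}_e\big)\le\pi(i_s,i_{s+1})-\pi(i_s,e)\le\gamma .
$$
At most $r$ indices $s$ are the last occurrence of their value in $X_e^{(1)},\dots,X_e^{(N)}$. Hence
$$
\sum_s1_{E_s}\le r+\sum_{s<s'}1\{E_s,\ X_e^{(s)}=X_e^{(s')}\}.
$$
Taking expectations, some $s$ has $\pi(i_s,m)\le\mathbb P(E_s)\le r/N+N\gamma/2\le\epsilon$. ∎

The next lemma is a standard device (see Fomin et al., 2012).

**Lemma A.9.** *Let $\mathcal T$ be a tree with $p$ special nodes, and let $k_1,\dots,k_m$ be positive integers with $k_j\ge2k_{j+1}$. There are node sets $W_1\subseteq\dots\subseteq W_m$ with $|W_j|\le4p/k_j$ such that each component of $\mathcal T-W_j$ has fewer than $k_j$ special nodes and at most two neighbors.*

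*Proof.* Root the tree. For each $j$, repeatedly mark a deepest node whose remaining subtree has at least $k_j$ special nodes, and delete that subtree. This uses at most $p/k_j$ marks, and the components between the marks have fewer than $k_j$ special nodes.

Let $W_j$ consist of the marks for $1,\dots,j$ and the lowest common ancestors of all pairs of them. This set is closed under lowest common ancestors, and the closure at most doubles its size. A component of $\mathcal T-W_j$ has at most one neighbor above it. It has at most one below it, since the lowest common ancestor of two such neighbors would lie in the component. ∎

*Proof that 1 implies 2 and 3.* Let the treewidth be at most $w$, and put $p=|F|$ and $q=2^{w+1}$.

*Step 1: reduction to a tree.* Take a tree decomposition $\mathcal T$ with bags of size at most $w+1$. After duplicating bags, assign each term of (1) to its own node. A *label* $z_t$ is an assignment of treatments to the bag at node $t$, so there are at most $q$ labels. A labeling is *admissible* if adjacent labels agree on their shared locations. Admissible labelings correspond exactly to allocations.

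Call a node special if its term has an unknown coefficient. Fix the known coefficients, and write $\beta\in\mathbb R^p$ for the unknown ones. Then $Q(z;\beta)=\sum_tQ_t(z_t;\beta)$. At a special node, $Q_t=\beta_t\phi_t(z_t)$ with $|\phi_t|\le1$. At any other node $Q_t$ is known.

Fix $\epsilon\in(0,1)$ and take $m$ from Lemma A.8 with $r=q^2$. Set
$$
k_m=\lceil4/\epsilon\rceil,\qquad k_j=\big\lceil\epsilon^{-2}\exp(2C_0k_{j+1}/\epsilon^2)\big\rceil\quad(j<m).
$$
Assume $p\ge k_1$, and take $W_1,\dots,W_m$ from Lemma A.9. We first bound the Bayes risk for an arbitrary finitely supported prior on $\beta$.

*Step 2: a short list.* With an independent standard normal vector $Z'$, put $Y'=\hat\beta+Z'$ and $Y''=\hat\beta-Z'$. Given $\beta$, these are independent $N(\beta,2I)$ vectors. Let $z^*$ be an optimal admissible labeling for $\beta$, with ties broken by a fixed rule.

Draw a special node $t$ uniformly and independently. If $t\notin W_m$, let $X_j$ record the labels of $z^*$ on the neighbors of the component of $\mathcal T-W_j$ that contains $t$, coded in $\{1,\dots,q^2\}$. If $t\in W_m$, put $X_j=1$. Apply Lemma A.8 with $\mathcal F_j=\sigma(t,Y',z^*|_{W_j})$. It gives a nonrandom index $i<m$.

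For each labeling $b$ of $W_i$ with positive probability given $Y'$, use fresh randomization to draw $z^b$ from the law of $z^*$ given $Y'$ and $z^*|_{W_i}=b$. Define
$$
g_b(\beta)=\max\{Q(z;\beta):\ z\text{ admissible},\ z=z^b\text{ on }W_{i+1}\}.
$$
This maximum splits over the components of $\mathcal T-W_{i+1}$, so $g_b$ is $k_{i+1}$-separable. The list $\mathcal L=\{g_b\}$ has at most $q^{4p/k_i}$ members, and it depends on the data only through $Y'$.

Given $\beta$, $Y'$ and the list, $Y''$ is still $N(\beta,2I)$. Lemma A.7 with $\eta=\epsilon$, together with the choice of $k_i$, gives an estimator $T$ with
$$
\Big\|T-\max_bg_b(\beta)\Big\|_2\le C_q\,\epsilon p .
\tag{5}
$$

*Step 3: the list is nearly optimal.* Let $z'=z^b$ for $b=z^*|_{W_i}$. Then $z'$ is a conditionally independent copy of $z^*$ given $(Y',z^*|_{W_i})$. In particular, $(z^*,z')$ is exchangeable given $Y'$. We swap the two labelings on regions where their boundary labels agree, as in the cluster move of Houdayer (2001).

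For $i<j\le m$, call a component of $\mathcal T-W_j$ *matched* if $z^*=z'$ on its neighbors. Let $\mathcal A$ be the union of all matched components. By Lemma A.8,
$$
\frac1p\sum_{t\text{ special}}\mathbb P(t\notin\mathcal A)\le\epsilon+\frac{|W_m|}p\le2\epsilon .
\tag{6}
$$

Let $\tilde z$ equal $z^*$ on $\mathcal A$ and $z'$ elsewhere. A node outside $\mathcal A$ that is adjacent to $\mathcal A$ is a neighbor of a matched component, so $z^*$ and $z'$ agree there. Thus $\tilde z$ is admissible. It equals $z'$ on $W_{i+1}$, because $\mathcal A$ avoids that set. Therefore
$$
0\le\max_zQ(z;\beta)-\max_bg_b(\beta)\le\Gamma\triangleq Q(z^*;\beta)-Q(\tilde z;\beta).
$$

The coefficients outside $\mathcal A$ may be arbitrarily large, so (6) alone does not bound $\Gamma$. Define
$$
\Delta=\sum_{t\notin\mathcal A}\{Q_t(z_t^*;Y')-Q_t(z'_t;Y')\},
\qquad
\Xi=2\sum_{t\text{ special}}|\beta_t-Y_t'|\,1_{t\notin\mathcal A}.
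$$
Then $|\Gamma-\Delta|\le\Xi$. Since $\Gamma\ge0$, the negative part of $\Delta$ satisfies $\Delta_-\le\Xi$. Exchanging $z^*$ and $z'$ fixes $\mathcal A$ and changes the sign of $\Delta$, so $\Delta_+$ and $\Delta_-$ have the same law. Hence
$$
\|\Gamma\|_2\le\|\Delta_+\|_2+\|\Xi\|_2\le2\|\Xi\|_2
\le4\sum_{t\text{ special}}\|\beta_t-Y'_t\|_4\,\mathbb P(t\notin\mathcal A)^{1/4}\le C\epsilon^{1/4}p,
$$
by the Minkowski, Hölder and Jensen inequalities and (6).

Together with (5), this shows that every finitely supported prior has Bayes mean squared error at most $\rho\triangleq C_q'\epsilon^{1/2}p^2$. Averaging over the auxiliary randomization does not increase the risk.

*Step 4: one estimator for all $\beta$.* Let $\mathcal E_\beta$ be the set of estimators in $L^2(N(0,I_p))$ whose mean squared error at $\beta$ is at most $2\rho$. This set is convex. It is closed by Fatou's lemma, since all the normal shifts are mutually absolutely continuous. It is therefore weakly closed. The set $\mathcal E_0$ is also bounded, and hence weakly compact.

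By the minimax theorem for finite parameter sets and Step 3, $\mathcal E_0$ meets every finite intersection of the sets $\mathcal E_\beta$. So some estimator lies in all of them. Thus $R^*(G,F)\le(2C_q')^{1/2}\epsilon^{1/4}$ whenever $|F|\ge k_1$. As $k_1$ depends only on $w$ and $\epsilon$, statement 2 follows. Statement 3 follows by taking $F=V\cup E$, since $|E|\le wS$. ∎

*Proof of the converses.* We use the grid minor theorem (Robertson and Seymour, 1986): for each $L$, every graph of sufficiently large treewidth has the $L\times L$ grid as a minor. Suppose that $\mathcal G$ has unbounded treewidth. If $\mathcal G$ is closed under minors, it contains every such grid, and Theorem 3.1 contradicts statement 3.

For a general family, fix $L$ and choose $G\in\mathcal G$ with that grid as a minor. Each grid site is represented by a connected set of locations. These sets are disjoint, and the sets of adjacent sites are joined by an edge. Let $F$ contain one main effect from each set and one joining edge for each grid edge, so that $L^2\le|F|\le3L^2$.

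Put the priors of Proposition A.1, with $d=2$ and $M=\infty$, on $\beta_F$. On a spanning tree of each set, give every edge a known positive coefficient exceeding the largest value of $\sum_{f\in F}|\beta_f|$ under these priors. Set all remaining coefficients to zero. Every optimal allocation is then constant on each set, so $\max_aQ$ equals the grid optimum plus a known constant. The testing argument for Theorem 3.1 gives $R^*(G,F)\ge c_0/12$. Since $L$ is arbitrary, statement 2 fails. ∎
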